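# HIDDEN PROMPTS: THE MINIMAX RATE FOR ADMITTING AN LLM JUDGE UNDER EVERY CONVEX MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An LLM judge carries real signal if its score covaries with the human grade after adjustment for surface features. Standard tests of this covariance use cross-fitting, which requires knowing which responses are dependent. We determine what can be certified when that information is missing. For every pair of convex models for the two regressions, bounded away from zero and one, the smallest covariance detectable from $n$ prompts is $n^{-1/2}+r_n$ up to logarithms, where $r_n$ is the fixed point of a joint shattering dimension. The upper bound allows unknown sub-Gaussian dependence and does not require either regression to be learnable. The lower bound needs only two weakly correlated responses per prompt. When the two models coincide, the complexity condition behind the $n^{-1/4}$ rule of double machine learning is therefore necessary, although it can be avoided with independent data. For Hölder models, losing the prompt identifiers doubles the smoothness needed for the parametric rate.

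## 1 INTRODUCTION

LLM judges often agree with human graders because both favor long, well-formatted answers. The ABC panel (Anonymous, 2027) addresses this in its admission step. It regresses the grade and the score on surface features, and admits a judge whose residuals are correlated with the human residuals. Its analysis is asymptotic and asks both regressions to converge faster than $n^{-1/4}$. It also keeps all responses to a prompt in the same cross-fitting fold.

Consider Bob, who inherits a table of graded responses without prompt identifiers. Some rows answer the same question, or paraphrases of it, and he cannot tell which. The ABC paper meets a version of this problem in its Remark 4, which models Chatbot Arena comparisons as independent although they may share prompt text. Bob would like to report:

> *With 95% confidence, this judge's covariance with the human grade, beyond surface features, is within $w$ of my estimate, whichever rows share a prompt.*

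He faces three obstacles. First, a held-out fold may contain partners of the training rows. Second, dependence between rows can imitate a regression on the features. Third, the regressions may be too complex to learn, so the product of their estimation errors may give no useful bound.

We find the smallest possible $w$, up to logarithms, for each pair of convex regression models. The answer depends on one function $D(r)$. It counts the points at which both regressions can vary freely, with the product of the two margins at least $r$. The rate is $n^{-1/2}+r_n$, where $D(r_n)\approx nr_n$.

To our knowledge, this is the first minimax characterization of the expected conditional covariance under unknown dependence. It holds class by class, and it shows that the cost of missing identifiers can be polynomial. With Lipschitz regressions on four features, the rate is $n^{-1/2}$ when prompts are recorded and $n^{-1/3}$ when they are hidden.

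## 2 RELATED WORK

Conditional independence cannot be tested without assumptions (Shah & Peters, 2020). Residual-product methods assume that the product of the two regression errors is $o(n^{-1/2})$ (Chernozhukov et al., 2018). This product is optimal when only the errors of pilot estimates are known (Balakrishnan et al., 2023).

With more structure, one can do better. For Hölder regressions on $d$ features, higher-order and doubly cross-fitted estimators reach the parametric rate once the smoothness indices sum to more than $d/2$, under design conditions (Robins et al., 2008; Newey & Robins, 2018). Gu et al. (2026) and Hu & Simchi-Levi (2026) obtain sharp structure-agnostic rates for partially linear models, in terms of approximation and stochastic error budgets. All these results assume independent observations.

Under dependence, cross-fitting can be adapted to known clusters (Chiang et al., 2022). It has long been recognized that dependence can resemble heterogeneity or a trend (Feller, 1943; Opsomer et al., 2001). Our lower bound quantifies this resemblance for every convex model. It also uses moment matching, in the tradition of Lepski et al. (1999).

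Our upper bound draws on three sources. The dimension $D$ is a variant of the mutual fat-shattering dimension of Hu & Peale (2023), and Lemma 1 adapts the halving argument of Alon et al. (2021). Reading a Markov chain in both time directions comes from Lyons & Zheng (1988) and Naor et al. (2006). Bounding conditional means by information follows Russo & Zou (2016). The new step is to apply these tools to a chain that alternates between two statistically confusable hypotheses.

## 3 ADMISSION WITH HIDDEN PROMPTS

### 3.1 Overview

A prompt has $m\in\{1,\dots,K\}$ responses. Response $i$ has features $X_i\in\mathcal X$, a human grade $Y_i\in\{0,1\}$ and a judge score $Z_i\in[0,1]$. Features are computed from finite texts, so we take $\mathcal X$ countable. We assume

$$
\mathbb E[Y_i\mid m,X_1,\dots,X_m]=\mu(X_i),\qquad \mathbb E[Z_i\mid m,X_1,\dots,X_m]=\nu(X_i),\tag{1}
$$

with $\mu\in\mathcal F$ and $\nu\in\mathcal G$. Here $\mathcal F$ and $\mathcal G$ are known, nonempty, convex classes of functions from $\mathcal X$ to $[0,1]$. The law of a prompt is otherwise arbitrary. The target is

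$$
C=\frac{\mathbb E\sum_{i\le m}\{Y_i-\mu(X_i)\}\{Z_i-\nu(X_i)\}}{\mathbb E m}.
$$

As in the ABC paper, a *surface judge* has $C=0$.

We observe the $N$ responses of $n$ i.i.d. prompts in uniformly random order, without identifiers. The *detection threshold* $\Delta_n$ is the infimum of those $\Delta$ for which some test has level $0.05$ over all laws with $C=0$ and power $0.95$ over all laws with $|C|\ge\Delta$.

**Definition 1.** *For $r>0$, let $D(r)$ be the supremum of all $k$ for which there are points $x_1,\dots,x_k$, centers $a_i,b_i$ and margins $\alpha_i,\beta_i>0$, with $\alpha_i\beta_i\ge r$, such that*

$$
\prod_{i\le k}[a_i-\alpha_i,a_i+\alpha_i]\subseteq\mathcal F|_{x_1,\dots,x_k},\qquad
\prod_{i\le k}[b_i-\beta_i,b_i+\beta_i]\subseteq\mathcal G|_{x_1,\dots,x_k}.
$$

*The critical radius is $r_n=\sup\{r>0:D(r)\ge nr\}$, with $\sup\varnothing=0$.*

**Theorem 1.** *Fix $K\ge2$ and $\kappa\in(0,1/2)$. There are constants $c_1,c_2,n_0>0$, depending only on $K$ and $\kappa$, such that for all convex $\mathcal F,\mathcal G$ with values in $[\kappa,1-\kappa]$ and all $n\ge n_0$,*

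$$
c_1\,\frac{n^{-1/2}+r_n}{\log^2n}\ \le\ \Delta_n\ \le\ c_2\,(n^{-1/2}+r_n)\log^3n.
$$

*The upper bound is attained by a confidence interval for $C$, and it holds without the restriction to $[\kappa,1-\kappa]$.*

Write $\widetilde O$ for bounds up to logarithms. Let $\mathrm{fat}_\alpha(\mathcal F)$ be the largest number of points on which $\mathcal F$ contains a cube of half-width $\alpha$. For convex classes this is the usual fat-shattering dimension.

**Corollary 1.** *In the setting of Theorem 1, $\Delta_n=\widetilde O(n^{-1/2})$ if and only if $D(r)=\widetilde O(1/r)$. When $\mathcal F=\mathcal G$, this is equivalent to $\mathrm{fat}_\alpha(\mathcal F)=\widetilde O(\alpha^{-2})$.*

The exponent $2$ is the familiar complexity boundary for regression at rate $n^{-1/4}$. With hidden prompts, no method of bias correction moves that boundary.

### 3.2 Partitioning the model

Fix features $x_1,\dots,x_N$, and let $F,G\subseteq[0,1]^N$ be the restrictions of $\mathcal F,\mathcal G$ to them. Both sets may have very large covering numbers. It suffices to control one of the two regressions at each point.

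**Lemma 1.** *Let $r\ge1/N$ and $H=22D(r)\log^2(N+1)$. The set $F\times G$ has a partition into at most $e^H$ parts such that any $(f,g)$ and $(f',g')$ in the same part satisfy $|f_i-f_i'|\,|g_i-g_i'|\le8r$ for every $i$.*

### 3.3 The certificate

Replacing each score by an independent Bernoulli draw with that mean preserves (1) and $C$, so we take $Z$ binary. Averaging $Y_iZ_i$ is straightforward. The difficulty is to estimate $\langle f,g\rangle/N$, where $f$ and $g$ are the mean vectors of $Y$ and $Z$. We use only the condition

$$
\mathbb E e^{\langle w,Y-f\rangle}\le e^{K\|w\|^2/8},\qquad
\mathbb E e^{\langle w,Z-g\rangle}\le e^{K\|w\|^2/8}\qquad\text{for all }w\in\mathbb R^N.\tag{2}
$$

**Theorem 2.** *Fix $x_1,\dots,x_N$, $K\ge1$ and $\delta\in(0,1/3]$. Suppose $r\in(0,1/4]$ satisfies*

$$
rN\ge22KD(r)\log^2(N+1),\qquad r^2N\ge K\log(N/\delta).\tag{3}
$$

*There is a randomized estimator $\widehat\theta$ such that, for every $(f,g)\in F\times G$ and every law of $(Y,Z)\in\{0,1\}^{2N}$ satisfying (2),*

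$$
\mathbb P\bigl\{|\widehat\theta-\langle f,g\rangle/N|>50r\log_2(1/r)\bigr\}\le\delta.
$$

Supplement D deduces that $\widehat C=N^{-1}\sum_iY_iZ_i-\widehat\theta$ satisfies, with probability at least $1-2\delta$,

$$
|\widehat C-C|\le50r\log_2(1/r)+2K\sqrt{\log(2/\delta)/N}.\tag{4}
$$

The proof of Theorem 2 starts from two hypotheses that no test separates. We draw data under one, draw an explanation of those data under the other, and repeat. Over $L$ rounds, averages of the increments of $f$ shrink like $L^{-1/2}$, while the displacement of $g$ grows at most like $L^{1/2}$. These factors cancel, so each dyadic time scale contributes only $O(r)$ to the gap between the hypotheses.

### 3.4 The matching lower bound

**Theorem 3.** *There are universal constants $c_0,n_0>0$ with the following property. Let $\mathcal F,\mathcal G$ be convex with values in $[\kappa,1-\kappa]$, and let $K\ge2$ and $0<h\le\kappa^2/8$. Suppose $n\ge n_0$, $r\ge n^{-1/2}$ and $D(r)\ge nr$. Then every level-$\delta$ test of $C=0$ has power at most $\delta+2/\sqrt{\log n}$ at some law with*

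$$
C\ge c_0\,h\,r/\log^2n .
$$

*This remains true if every prompt has exactly two responses and, given the features, all covariances between the two responses have magnitude at most $h$.*

Thus any fixed amount of dependence, however small, forces the full rate.

### 3.5 Extension: several judges and other dependence

For $J$ judges, apply (4) with $\delta=0.025/J$ and admit a judge when its interval avoids $[-\rho_{\min}/4,\rho_{\min}/4]$. Both residual variances are at most $1/4$. So with probability at least $0.95$, every admitted judge has conditional correlation above $\rho_{\min}$ in magnitude.

Condition (2) also covers crossed designs, such as shared prompts together with shared raters. Suppose the responses have an unknown dependency graph of maximum degree below an integer $K$. Color it with $K$ colors. Hölder's inequality across colors and Hoeffding's lemma within colors give (2), as in Janson (2004).

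## 4 EXAMPLES

Table 1 evaluates the rate for classes with values in $[1/4,3/4]$. Supplement D defines the classes and proves the entries.

Table 1: Detection thresholds, up to logarithms. The starred entry is an upper bound, proved here for $s_1,s_2\le1$ and $s<d$.

| Human and judge regressions | $D(r)$ | Prompts hidden | Prompts recorded |
|---|---|---|---|
| Hölder on $d$ features, $s=s_1+s_2$ | $\asymp r^{-d/s}$ | $n^{-1/2}+n^{-s/(s+d)}$ | $n^{-1/2}+n^{-s/d}$ (*) |
| Lipschitz on four features | $\asymp r^{-2}$ | $n^{-1/3}$ | $n^{-1/2}$ |
| Hilbert ball for the human, arbitrary judge | $\asymp r^{-2}$ | $n^{-1/3}$ | $n^{-1/2}$ |
| Monotone in two features, opposed in one | $\le1/(4r)$ | $n^{-1/2}$ | $n^{-1/2}$ |

In the first row, the parametric rate requires $s\ge d$. A series estimator with $k$ terms and no cross-fitting has approximation bias $k^{-s/d}$ and own-observation bias $k/n$ (Newey & Robins, 2018). Balancing them gives our rate. Cross-fitting removes the second bias for independent data, but with hidden prompts no estimator improves on that balance beyond logarithms.

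In the last row, both graders favor length, while humans like a second feature that the judge dislikes. Neither regression can be learned uniformly over feature distributions, because each class is unrestricted on an infinite antichain. The covariance can still be certified at nearly the parametric rate.

## 5 SCOPE AND LIMITATIONS

Bob can obtain a finite-sample certificate without recovering the identifiers, and Theorem 1 tells him how narrow it can be.

Several questions remain. Our estimator comes from a minimax argument, its constants are large, and we give no efficient algorithm for general classes. The two bounds differ by a factor of order $\log^5n$. For nonconvex classes, the upper bound applies to their convex hulls and need not be sharp. Assumption (1) conditions on all features of a prompt, whereas the ABC paper defines its regressions marginally. The lower bound covers both definitions, but the upper bound uses (1). Finally, we do not characterize the class-by-class rate for independent responses.

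## 6 AI DISCLOSURE

This paper was written by an AI system. Its proofs have not been refereed or machine-checked.

# SUPPLEMENTARY MATERIAL

## A PROOF OF LEMMA 1

**Boxes from sign patterns.** Suppose a convex subset of $\mathbb R^k$ contains, for each $\sigma\in\{\pm1\}^k$, a point $f^\sigma$ with $\sigma_i(f^\sigma_i-a_i)\ge\alpha_i$ for all $i$. Then it contains $\prod_i[a_i-\alpha_i,a_i+\alpha_i]$. Indeed, for $y$ in this box and any $w$, choosing $\sigma$ to match the signs of $w$ gives $\langle w,f^\sigma\rangle\ge\langle w,y\rangle$. So no hyperplane strictly separates $y$ from the convex hull of the $f^\sigma$.

**Words and cubes.** Round each coordinate of $(f,g)\in F\times G$ to a nearest multiple of $\eta=1/N$. This gives a set $\mathcal W$ of words of length $N$ over an alphabet of $q=(N+1)^2$ symbols. Join symbols $(u,v)$ and $(u',v')$ by an edge when

$$
(|u-u'|-\eta)_+\,(|v-v'|-\eta)_+\ge4r.
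$$

A *cube* of $\mathcal V\subseteq\mathcal W$ is a set $I$ of coordinates, with an edge $e_i$ for each $i\in I$, such that every element of $\prod_{i\in I}e_i$ is the restriction of a word of $\mathcal V$. Let $s(\mathcal V)$ count the cubes, including the empty cube when $\mathcal V\ne\varnothing$.

By the first paragraph, a cube gives boxes in $F$ and $G$. They are centered at the midpoints of the edges and have margins $(|u-u'|-\eta)/2$ and $(|v-v'|-\eta)/2$. Hence $|I|\le D(r)$, and

$$
s(\mathcal W)\le\Bigl\{1+N\tbinom q2\Bigr\}^{D(r)}\le(N+1)^{5D(r)}.
$$

Let $\mathcal V_{i,a}$ be the words of $\mathcal V$ with symbol $a$ at coordinate $i$. For an edge $\{a,b\}$,

$$
s(\mathcal V)\ge s(\mathcal V_{i,a})+s(\mathcal V_{i,b}).
$$

This holds because a cube of either subset is a cube of $\mathcal V$ that avoids $i$, and a cube of both extends to a further cube using $e_i=\{a,b\}$. Call $a$ *heavy* for $(\mathcal V,i)$ if $s(\mathcal V_{i,a})>s(\mathcal V)/2$. Two heavy symbols are never adjacent.

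**Encoding.** Read a word from left to right, starting with $\mathcal V=\mathcal W$. If its symbol $a$ at coordinate $i$ is heavy, continue. Otherwise record $(i,a)$ and replace $\mathcal V$ by $\mathcal V_{i,a}$.

The word stays in $\mathcal V$, and each record at least halves $s(\mathcal V)$. So there are at most $5D(r)\log_2(N+1)$ records. The number of possible record lists is at most

$$
(1+Nq)^{5D(r)\log_2(N+1)}\le e^H.
$$

Partition $F\times G$ by record list. At each coordinate, two words with the same list have symbols that are equal or both heavy, hence nonadjacent. For $x,y\in[0,1]$ we have $xy\le(x-2\eta)_+(y-2\eta)_++4\eta$. Undoing the rounding therefore gives $|f_i-f_i'||g_i-g_i'|\le4r+4\eta\le8r$. ∎

## B PROOF OF THEOREM 2

Put $\ell=\log(N/\delta)$ and $\Delta=50r\log_2(1/r)$. By (3),

$$
r\ge N^{-1/2},\qquad KH\le rN,\qquad K\ell\le r^2N.
$$

A *state* is a triple $\omega=(f,g,Q)$, with $(f,g)\in F\times G$ and a law $Q=Q_\omega$ on $\{0,1\}^{2N}$ satisfying (2). Write $\theta(\omega)=\langle f,g\rangle/N$.

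**Proposition 1.** *For every $a$, some test of $\theta\le a$ against $\theta\ge a+\Delta$ has both error probabilities at most $e^{-\ell}$.*

This implies the theorem. Run the tests at $a=j\Delta$ for $0\le j\le\lfloor1/\Delta\rfloor$, and let $\widehat\theta$ be $\Delta$ times the number that choose the upper hypothesis. There are at most $N$ tests, so with probability at least $1-\delta$ none errs. If $j\Delta\le\theta<(j+1)\Delta$, the count is then $j$ or $j+1$.

The rest of this section proves Proposition 1.

### B.1 An alternating chain

We may assume both hypotheses are nonempty. The sample space is finite, so the minimax theorem applies. It says that the least sum of the two worst-case errors equals

$$
\sup_{\Pi_0,\Pi_1}\sum_o\min\{\overline Q_0(o),\overline Q_1(o)\}.
$$

Here $\Pi_0,\Pi_1$ range over finitely supported priors on the two hypotheses, and $\overline Q_j$ is the mixture law of the data $o=(Y,Z)$ under $\Pi_j$.

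Suppose some pair of priors makes this sum exceed $e^{-\ell}$. Normalize $\min(\overline Q_0,\overline Q_1)$ to a probability distribution $M$, and set $J_j(\omega,o)=M(o)\Pi_j(\omega\mid o)$. The two joint laws have the same data marginal. Moreover $J_j(\omega,o)\le e^\ell\Pi_j(\omega)Q_\omega(o)$, so the chain rule gives

$$
\mathbb E_{J_j}\mathrm{KL}\{J_j(\cdot\mid\omega)\,\|\,Q_\omega\}\le\ell.\tag{5}
$$

Let $T$ be the power of two in $(1/(2r),1/r]$, and read subscripts of $J$ modulo two. Draw $\omega_0$ from its marginal under $J_0$. For $0\le t<2T$, draw

$$
o_t=(Y_t,Z_t)\sim J_t(\cdot\mid\omega_t),\qquad \omega_{t+1}\sim J_{t+1}(\cdot\mid o_t).
$$

Write $f_t,g_t$ for the mean vectors of $\omega_t$. The sequence is a Markov chain whose law is invariant under shifts of $t$ by two. It satisfies $(\omega_t,o_t)\sim J_t$ and $(\omega_{t+1},o_t)\sim J_{t+1}$. Since the hypotheses are separated,

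$$
N\Delta\le\mathbb E\langle f_1,g_1\rangle-\mathbb E\langle f_0,g_0\rangle
=\mathbb E\langle f_1-f_0,g_1\rangle+\mathbb E\langle f_0,g_1-g_0\rangle.\tag{6}
$$

### B.2 A short summary reveals little about the increments

**Lemma 2.** *Let $S$ be a function of the chain with at most $e^{4H}$ values. Then, with $B=12rN$,*

$$
\sum_{t<2T}\mathbb E\bigl\|\mathbb E[f_{t+1}-f_t\mid S]\bigr\|^2\le B.
$$

*The same bound holds for $g$.*

*Proof.* For any state and any law $Q'$, condition (2) and the variational formula for relative entropy give

$$
\langle w,\mathbb E_{Q'}Y-f\rangle\le\mathrm{KL}(Q'\|Q)+K\|w\|^2/8.
$$

Optimizing over $w$ yields $\|\mathbb E_{Q'}Y-f\|^2\le(K/2)\,\mathrm{KL}(Q'\|Q)$.

Let $\mathcal P_t=(\omega_0,o_0,\dots,\omega_t)$, and take $Q'$ to be the law of $o_t$ given $(\mathcal P_t,S)$. By the Markov property and (5), its expected divergence from $Q_{\omega_t}$ is at most $I(o_t;S\mid\mathcal P_t)+\ell$. These conditional mutual informations sum to at most the entropy of $S$. Jensen's inequality now gives

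$$
\sum_{t<2T}\mathbb E\|\mathbb E[Y_t-f_t\mid S]\|^2\le\frac K2(4H+2T\ell).
$$

The reversed chain is also Markov, and in it $o_t$ has conditional law $J_{t+1}(\cdot\mid\omega_{t+1})$. So the same bound holds for $Y_t-f_{t+1}$. Since $f_{t+1}-f_t=(Y_t-f_t)-(Y_t-f_{t+1})$, the sum in the lemma is at most $2K(4H+2T\ell)\le12rN$. The proof for $g$ is identical. ∎

### B.3 Summing over time scales

Suppose $(f,g)$ is a random element of $F\times G$ and $S$ determines its part in Lemma 1. Taking a conditionally independent copy $(f',g')$, we get at every coordinate $i$

$$
|\mathrm{Cov}(f_i,g_i\mid S)|=\tfrac12\bigl|\mathbb E[(f_i-f_i')(g_i-g_i')\mid S]\bigr|\le4r.\tag{7}
$$

For $0\le j<T$, put $u_j=f_{2j+1}-f_{2j}$ and $v_j=g_{2j+1}$. The sequence $(u_j,v_j)$ is stationary. Define

$$
A_L=\mathbb E\Bigl\langle\frac1L\sum_{j<L}u_j,\ \frac1L\sum_{j<L}v_j\Bigr\rangle .
$$

The first term on the right of (6) is $A_1$. For $L\le T/2$, stationarity and bilinearity give $A_L-A_{2L}=\frac12\mathbb E\langle U,V\rangle$, where

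$$
U=\frac1{2L}\sum_{j<L}(u_j-u_{j+L}),\qquad V=\frac1L\sum_{j<L}(v_j-v_{j+L}).
$$

By convexity, $U=f^+-f^-$ and $V=g^+-g^-$, where $f^\pm\in F$ and $g^\pm\in G$ are averages along the chain. Let $S$ list the parts of the four pairs $(f^\pm,g^\pm)$. By (7), $|\mathrm{Cov}(U_i,V_i\mid S)|\le16r$.

The vector $U$ is an average of $2L$ distinct signed increments of $f$. Each $v_{j+L}-v_j$ is a sum of $2L$ increments of $g$. Lemma 2 and the Cauchy–Schwarz inequality therefore give

$$
\mathbb E\|\mathbb E[U\mid S]\|^2\le\frac B{2L},\qquad \mathbb E\|\mathbb E[V\mid S]\|^2\le2LB.
$$

Hence $|\mathbb E\langle U,V\rangle|\le16rN+B$, and $|A_L-A_{2L}|\le14rN$.

In $A_T$, the first average is a difference of two elements of $F$, and the second lies in $G$. Let $S$ list the parts of the two resulting pairs. The same argument, with the bound $\sqrt N$ on the norm of the second average, gives

$$
|A_T|\le8rN+\sqrt{BN/T}\le13rN.
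$$

Summing over $L=1,2,4,\dots,T/2$ and using $r\le1/4$,

$$
|A_1|\le14rN(1+\log_2T)\le21rN\log_2(1/r).
$$

The second term in (6) obeys the same bound, using $u_j=g_{2j+1}-g_{2j}$ and $v_j=f_{2j}$. So $\Delta\le42r\log_2(1/r)$, a contradiction. ∎

## C PROOF OF THEOREM 3

Since $D(r)\ge1$, we have $r\le1/4$. Put $k=\lceil nr\rceil-1$ and $\Lambda=1/(4r)\ge1$. For large $n$, we have $nr/2\le k\le nr$. Choose $k+1$ points $x_0,\dots,x_k$ as in Definition 1, and shrink the margins so that $\alpha_i\beta_i=r$. Regression values chosen separately within these intervals are always realized by members of $\mathcal F$ and $\mathcal G$.

We first build two priors at a single point, and drop its index. Assume $\alpha\le\beta$, so that $\alpha^2\le r$. In the other case, exchange the roles of $Y$ and $Z$.

### C.1 An identity for hidden pairs

For Bernoulli means $u,v\in[\kappa,1-\kappa]$, write

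$$
\dot Y=\frac{Y-u}{u(1-u)},\qquad \dot Z=\frac{Z-v}{v(1-v)}.
$$

Both are bounded by $1/\kappa$. A prompt has two responses at the given point. Relative to four independent Bernoulli variables with means $(u,v,u,v)$, give $(Y_1,Z_1,Y_2,Z_2)$ the density

$$
1+c(\dot Y_1\dot Z_1+\dot Y_2\dot Z_2)+\gamma\,\dot Y_1\dot Z_2.\tag{8}
$$

This density is at least $1/2$ when $2|c|+|\gamma|\le\kappa^2/2$, which holds throughout. Each response has means $(u,v)$ and covariance $c$. The only covariance across responses that can be nonzero is $\mathrm{Cov}(Y_1,Z_2)=\gamma$.

Let $Q_m(u,v,c,\gamma)$ be the law of the $2m$ shuffled responses from $m$ independent prompts. At $c=\gamma=0$ and for $m\ge1$,

$$
\frac{\partial_u\partial_vQ_m}{Q_m}=\sum_{i,j}\dot Y_i\dot Z_j,\qquad
\frac{\partial_cQ_m}{Q_m}=\sum_i\dot Y_i\dot Z_i,\qquad
\frac{\partial_\gamma Q_m}{Q_m}=\frac1{4m-2}\sum_{i\ne j}\dot Y_i\dot Z_j.
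$$

Consequently,

$$
\partial_u\partial_vQ_m=\partial_cQ_m+(4m-2)\,\partial_\gamma Q_m,\tag{9}
$$

which also holds for $m=0$.

Let $p_\lambda$ be the Poisson mass function, and put $W(\lambda,u,v,c,\gamma)=\sum_mp_\lambda(m)Q_m(u,v,c,\gamma)$. Let $\pi$ and $\psi$ be the symmetric triangular densities on $[b-\beta,b+\beta]$ and $[\Lambda,2\Lambda]$. Set

$$
\widetilde\psi=(4\lambda-2)\psi-4(\lambda\psi)'.
$$

Then $\int|\pi'|=2/\beta$ and $\int|\widetilde\psi|\le8\Lambda+32\le10/r$. Since $mp_\lambda(m)=\lambda p_\lambda(m)+\lambda\partial_\lambda p_\lambda(m)$, integration by parts gives

$$
(4m-2)\int\psi\, p_\lambda(m)\,d\lambda=\int\widetilde\psi\, p_\lambda(m)\,d\lambda.
$$

Multiply (9) by $\psi\pi p_\lambda(m)$, integrate by parts in $v$, and sum over $m$. With derivatives taken at $(\lambda,a,v,0,0)$, we obtain

$$
\iint\bigl\{\psi\pi'\,\partial_uW+\psi\pi\,\partial_cW+\widetilde\psi\pi\,\partial_\gamma W\bigr\}\,d\lambda\,dv=0.\tag{10}
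$$

### C.2 Replacing derivatives by priors

Use the step sizes $h_u=h\alpha$, $h_c=hr/\log n$ and $h_\gamma=h$.

**Lemma 3.** *Start from $(\lambda,a,v,0,0)$ with $\lambda\le2\Lambda$. Move one of $u,c,\gamma$ by $t$ times its step size, and expand $W(t)=\sum_lt^lW_l$. Then $\|W_l\|_1\le2^{1-l}$.*

*Proof.* For fixed $m$, we bound the $L^2$ norm of the $l$th coefficient of the likelihood ratio.

In direction $u$, the ratio is $\prod_{i\le2m}(1+th_u\dot Y_i)$. By orthogonality, the squared norm is at most $\binom{2m}l(h_u/\kappa)^{2l}\le4^{-l}(1+r)^{2m}$.

In direction $c$, the squared norm before shuffling is at most $\binom ml(2h_c/\kappa^2)^{2l}\le4^{-l}(1+r)^m$. Shuffling cannot increase it.

In direction $\gamma$, the coefficient before shuffling is $h^l$ times a sum of $\binom ml$ monomials $\prod_{i\in I}\dot Y_i\prod_{j\in I'}\dot Z_j$, with $I,I'$ disjoint and of size $l$. Shuffling replaces each monomial by the average of all

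$$
\binom{2m}l\binom{2m-l}l\ge\binom ml^2
$$

monomials of this form. They are orthogonal and have norm at most $\kappa^{-2l}$. So the coefficient has norm at most $(h/\kappa^2)^l\le2^{-l}$.

In all three cases the norm is at most $2^{-l}(1+r)^m$. Its Poisson average is $2^{-l}e^{\lambda r}\le2^{1-l}$. ∎

Let $L=\lceil4\log_2n\rceil$. Bernstein's inequality states that $|q'(0)|\le L\max_{[-1,1]}|q|$ for polynomials of degree at most $L$. By the Hahn–Banach theorem, there is a signed measure $\tau$ on $[-1,1]$ with $\|\tau\|_1\le L$ and $\int q\,d\tau=q'(0)$ for all such $q$. Replacing $\tau$ by its odd part preserves both properties, so we take it odd.

Define a signed measure $\sigma$ on the parameters as the sum of three mutually singular pieces:

| Weight | Placed at | Total variation mass |
|---|---|---|
| $h_u^{-1}\psi\pi'\,d\lambda\,dv\,\tau(dt)$ | $(\lambda,a+th_u,v,0,0)$ | $\le2L/(hr)$ |
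| $h_c^{-1}\psi\pi\,d\lambda\,dv\,\tau(dt)$ | $(\lambda,a,v,th_c,0)$ | $\le L\log n/(hr)$ |
| $h^{-1}\widetilde\psi\pi\,d\lambda\,dv\,\tau(dt)$ | $(\lambda,a,v,0,th)$ | $\le10L/(hr)$ |

Thus $\|\sigma\|_1\le13L\log n/(hr)$, and

$$
\int d\sigma=0,\qquad\int\lambda c\,d\sigma=\tfrac32\Lambda,\qquad\int\lambda c\,d|\sigma|=0.
$$

In $\int W\,d\sigma$, the linear terms cancel by (10). The measure $\tau$ annihilates every other term of degree at most $L$. Lemma 3 then gives $\|\int W\,d\sigma\|_1\le2^{1-L}\|\sigma\|_1$.

Define the probability measures

$$
\Pi_0=\frac{|\sigma|}{\|\sigma\|_1},\qquad\Pi_1=\frac{|\sigma|+\sigma}{\|\sigma\|_1}.
$$

Their data mixtures are within total variation distance $2^{-L}\le n^{-4}$. For a universal $c_3>0$,

$$
\mathbb E_{\Pi_0}[\lambda c]=0,\qquad\mathbb E_{\Pi_1}[\lambda c]\ge\frac{c_3h}{\log^2n},\qquad|\lambda c|\le\frac h{2\log n}.\tag{11}
$$

### C.3 Combining the points

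Under hypothesis $j\in\{0,1\}$, draw the parameters at $x_1,\dots,x_k$ independently from their priors $\Pi_j$. At $x_0$ use $(\lambda_0,a_0,b_0,0,0)$, with $\lambda_0$ independent and uniform on $[0,2n]$. Generate Poisson numbers of prompts, and shuffle all responses together. The two data laws are within distance $n^{-3}$.

The parameters define a prompt law that puts mass proportional to $\lambda_i$ at $x_i$. It satisfies (1), and

$$
C=\frac{\sum_i\lambda_ic_i}{\sum_i\lambda_i},\qquad \frac n8\le\sum_i\lambda_i\le3n.
$$

By (11) and Hoeffding's inequality, the numerator is within $h\sqrt{k/\log n}$ of its mean, except with probability $2n^{-2}$. Recall that $k\ge nr/2\ge\sqrt n/2$. Outside the exceptional events, for large $n$ and a universal $c_0>0$,

$$
|C|\le\frac{4h}{\sqrt{n\log n}}\ \text{ under hypothesis }0,\qquad
C\ge\frac{c_0hr}{\log^2n}\ \text{ under hypothesis }1.\tag{12}
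$$

**Fixing the sample size.** Let $\mathcal E$ be the event that there are exactly $n$ prompts. Since $\sum_{i\ge1}\lambda_i\le n/2$, the count away from $x_0$ is at most $n$ with probability at least $1/2$. For $0\le j\le n$, Markov's inequality gives

$$
\frac1{2n}\int_0^{2n}p_\lambda(j)\,d\lambda=\frac{\mathbb P\{\mathrm{Gamma}(j+1)\le2n\}}{2n}\ge\frac1{8n}.
$$

So $\mathbb P(\mathcal E)\ge1/(16n)$ under both hypotheses. After conditioning on $\mathcal E$, the data laws are within distance $O(n^{-2})$, and (12) fails with probability $O(1/n)$. Given the parameters and $\mathcal E$, the data come from exactly $n$ i.i.d. prompts.

**Making the null exact.** Take a law from hypothesis 0 that satisfies (12), and subtract $C$ from the covariance parameter at every point. The new law has target exactly zero.

Since (8) is at least $1/2$, the $\chi^2$ divergence between the two laws is at most $8C^2/\kappa^4\le2/(n\log n)$ per prompt. By Pinsker's inequality, their $n$-prompt laws are within distance $1/\sqrt{\log n}$.

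A level-$\delta$ test therefore rejects with probability at most $\delta+1/\sqrt{\log n}+O(1/n)$ under either conditioned mixture. For large $n$, some law from hypothesis 1 that satisfies (12) has rejection probability at most $\delta+2/\sqrt{\log n}$. ∎

## D REMAINING PROOFS

### D.1 Inequality (4), Theorem 1 and Corollary 1

Condition on the prompt sizes, the features and the shuffle. The contribution of one prompt to $\langle w,Y-f\rangle$ is centered by (1). Its range has length at most $\sum|w_i|\le(K\sum w_i^2)^{1/2}$, where the sums run over that prompt. Hoeffding's lemma and independence across prompts give (2). So Theorem 2 applies conditionally.

The prompt sums of $Y_iZ_i-\mu(X_i)\nu(X_i)-C$ are i.i.d., centered and bounded by $5K/4$. Hoeffding's inequality and $N\ge n$ give the second term of (4).

For the upper bound of Theorem 1, set $\delta=0.025$, $r'=r_N+N^{-1/2}$ and $r=22Kr'\log^2(N+1)$. Since $D(r)\le D(r')<Nr'$, both conditions in (3) hold. If $r>1/4$, use $\widehat C=0$, whose error is at most $1/4$. Otherwise use (4). Because $n\le N\le Kn$ and $r_N\le r_n$, the half-width is $O\{(r_n+n^{-1/2})\log^3n\}$. Reject when the interval excludes zero.

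For the lower bound, first suppose $r_n\ge2n^{-1/2}$. Choose $r\ge r_n/2$ with $D(r)\ge nr$, and apply Theorem 3 with $h=\kappa^2/8$. Otherwise, put all mass at one point and use (8) with $\gamma=0$. Compare $c=0$ with $c=\kappa^2/(8\sqrt n)$. The $\chi^2$ divergence is at most $1/(16n)$ per prompt, so $\Delta_n\ge\kappa^2/(8\sqrt n)$. ∎

For Corollary 1, if $D(r)=\widetilde O(1/r)$, then $nr\le D(r)$ forces $r=\widetilde O(n^{-1/2})$. Conversely, suppose $r_n=\widetilde O(n^{-1/2})$. Given $r$, choose $n=\widetilde O(r^{-2})$ with $r>r_n$. Then $D(r)<nr=\widetilde O(1/r)$.

When $\mathcal F=\mathcal G$, average the two boxes in Definition 1. By convexity the average lies in the class, and its margins are $(\alpha_i+\beta_i)/2\ge\sqrt r$. Hence $D(r)=\mathrm{fat}_{\sqrt r}(\mathcal F)$. ∎

### D.2 The entries of Table 1

In each example, $\mathcal X$ consists of the points of the stated domain with rational coordinates, finitely many of them nonzero. When prompts are recorded, draw an index uniformly from $\{1,\dots,K\}$ for each prompt and keep that response if it exists. This gives $n'\asymp n$ i.i.d. responses with high probability, with the same $\mu$, $\nu$ and $C$. The two-point bound in D.1 still applies.

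**Hölder classes.** Take balls of radius $1/4$ about the constant $1/2$ in the Hölder norms of orders $s_1,s_2$ on $[0,1]^d$. Whenever $\alpha\beta=r$, each point in Definition 1 has $\alpha_i\ge\alpha$ or $\beta_i\ge\beta$. So

$$
D(r)\le\mathrm{fat}_\alpha(\mathcal F)+\mathrm{fat}_\beta(\mathcal G).
$$

A Hölder ball of order $s_1$ has sup-norm entropy $O(\alpha^{-d/s_1})$ at scale $\alpha$ (Kolmogorov & Tikhomirov, 1959), which bounds its fat-shattering dimension. Taking $\alpha=r^{s_1/s}$ gives $D(r)=O(r^{-d/s})$. Disjoint bumps of width $t$, with heights of order $t^{s_1}$ and $t^{s_2}$, give the reverse inequality.

With recorded prompts, suppose $s_1,s_2\le1$ and $s<d$. Pair the retained points within dyadic cubes of side about $n^{-1/d}$, and pass each unpaired point to the parent cube. At most $2^{(j+1)d}$ points reach a coarser level $j$. The $s$th powers of the distances within pairs therefore sum to $O(n^{1-s/d})$. The statistic $n'^{-1}\sum_{\rm pairs}(Y-Y')(Z-Z')$ then has error $O_{\mathbb P}(n^{-1/2}+n^{-s/d})$.

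**Hilbert ball.** On the unit ball of $\ell_2$, let $\mathcal F=\{1/2+\langle\vartheta,\cdot\rangle/4:\|\vartheta\|\le1\}$. Let $\mathcal G$ contain all functions into $[1/4,3/4]$. For boxes on $k$ points we have $\alpha_i\ge4r$. Averaging over independent random signs $\sigma_i$ gives

$$
4rk\le\sum_i\alpha_i\le\tfrac14\,\mathbb E\Bigl\|\sum_i\sigma_ix_i\Bigr\|\le\tfrac14\sqrt k.
$$

Orthonormal points attain this bound, so $D(r)=\lfloor1/(256r^2)\rfloor$.

With recorded prompts, use a defensive forecast (Vovk et al., 2005). Set $S_0=0$ and

$$
\widehat\nu_i=\mathbb I\{\langle X_i,S_{i-1}\rangle>0\},\qquad S_i=S_{i-1}+(Z_i-\widehat\nu_i)X_i.
$$

Then $\|S_i\|^2\le i$. The average of $(Y_i-1/2)(Z_i-\widehat\nu_i)$ is thus within $1/(4\sqrt{n'})$ of the average of $\{Y_i-\mu(X_i)\}(Z_i-\widehat\nu_i)$. The latter terms are bounded and have mean $C$ given the past, so the error is $O_{\mathbb P}(n^{-1/2})$.

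**Monotone classes.** On $[0,1]^2$, let $\mathcal F$ contain the functions that are nondecreasing in both coordinates. Let $\mathcal G$ contain those that are nondecreasing in the first and nonincreasing in the second. Any two points are comparable in one of these two orders, and their intervals in the corresponding box have disjoint interiors.

The rectangles $[a_i-\alpha_i,a_i+\alpha_i]\times[b_i-\beta_i,b_i+\beta_i]$ therefore have disjoint interiors in the unit square. Each has area at least $4r$, so $D(r)\le1/(4r)$. ∎
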